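# Rank thresholds for hierarchical tensor decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical tensor decomposition (HTD) extracts the foreground patterns in contrastive independent component analysis. It diagonalizes the flattening of a symmetric $p\times p\times p\times p$ tensor and keeps the top eigenvector of each eigenmatrix. We ask up to what rank its outputs are patterns of the tensor. For random patterns and weights we find two thresholds. Below rank $p$, HTD recovers the decomposition. Between $p$ and $p^{3/2}$, the tensor it returns is asymptotically no better an approximation than zero, yet almost every vector it returns is close to a true pattern. Above $p^{3/2}$, almost every vector it returns is nearly orthogonal to all the patterns.

## 1. Introduction

Many datasets are mixtures of more sources than there are measured variables. The patterns through which the sources act can then be sought in the fourth cumulant tensor, which has one rank one term per source. A decomposition algorithm is useful in this setting only if it remains accurate when the rank exceeds the dimension.

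Wang, Maraj and Seigal introduced hierarchical tensor decomposition (HTD) as the last step of contrastive independent component analysis (cICA) [WMS24]. It is deterministic and consists of two rounds of eigendecompositions. In dimension $p$ it accepts ranks of order $p^2$, and it is applied to data at ranks above $p$. Its recovery guarantee, however, concerns at most $p$ nearly orthogonal patterns, and works by showing that each eigenmatrix is close to rank one.

We determine the exponent of the largest rank at which HTD returns true patterns of a random tensor. Eigenmatrices stop being close to rank one at rank $p$. The algorithm nevertheless continues to return true patterns up to rank $p^{3/2}$, and no further. In the intermediate range, an eigenmatrix mixes polynomially many patterns with comparable coefficients, and the second eigendecomposition selects the one whose coefficient happens to be largest. The weight that HTD attaches to this pattern is too small by a polynomial factor. Omitting one factor from the output formula corrects it.

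The main step is to show that the two largest coefficients of a delocalized eigenmatrix are rarely close to a tie. We do this by expressing the coefficients as quadratic forms in a single Gaussian vector.

Section 2 states the results and relates them to earlier work. Sections 3 and 4 bound the coefficients of an eigenmatrix. We prove recovery up to rank $p^{3/2}$ in Section 5 and failure beyond it in Section 6.

## 2. From nearly orthogonal to random patterns

Let $\mathcal S$ be the space of real symmetric $p\times p$ matrices, with the form $\langle X,Y\rangle=\operatorname{tr}(XY)$, extended bilinearly to complex matrices. We write $\|\cdot\|$ for the Euclidean or Frobenius norm of a vector, tensor or linear map, and $\|\cdot\|_{\rm op}$ for the operator norm.

Take unit vectors $b_1,\dots,b_\ell\in\mathbb R^p$, called patterns, and put $B_i=b_ib_i^{\mathsf T}$. We study the tensor $T$ and its flattening $M:\mathcal S\to\mathcal S$, given by
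$$T=\sum_{i=1}^\ell\nu_i\,b_i^{\otimes4},\qquad MX=\sum_{i=1}^\ell\nu_i\langle B_i,X\rangle B_i .$$
In cICA, $T$ is the foreground cumulant after the background has been subtracted. The weights $\nu_i$ are the fourth cumulants of the foreground sources.

**Algorithm 1** (HTD, [WMS24]).

1. Compute the $\ell$ eigenvalues $\mu_\alpha$ of $M$ of largest magnitude, with orthonormal eigenmatrices $V_\alpha$.
2. Compute an eigenvalue $\beta_\alpha$ of $V_\alpha$ of largest magnitude, with unit eigenvector $c_\alpha$.
3. Return $T'=\sum_{\alpha}\mu_\alpha\beta_\alpha^2\,c_\alpha^{\otimes4}$.

Fix $\gamma\in(0,2)$ and $\Lambda>1$, and let $p\to\infty$ with $\ell=p^{\gamma+o(1)}$. The patterns are independent and uniform on the unit sphere. The weights satisfy $1\le|\nu_i|\le\Lambda$ and may have either sign.

We describe a typical output by drawing $\alpha$ uniformly from $\{1,\dots,\ell\}$. Limits and $o(1)$ terms are in probability. A property holds *for most $\alpha$* if its probability tends to one.

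**Theorem 2.1.** *Let the weights be i.i.d., independent of the patterns, with density bounded by $\Lambda$.*

*(a) If $\gamma<1$, then $\|T-T'\|=o(\|T\|)$ and $\beta_\alpha^2\to1$. There are indices $i(\alpha)$, taking $(1-o(1))\ell$ distinct values, with $\langle c_\alpha,b_{i(\alpha)}\rangle^2\to1$.*

*(b) If $1\le\gamma<3/2$, then there are indices $i(\alpha)$ with*
$$1-\langle c_\alpha,b_{i(\alpha)}\rangle^2\le p^{\gamma-3/2+o(1)},\qquad |\mu_\alpha-\nu_{i(\alpha)}|\le p^{2\gamma-3+o(1)},\qquad \beta_\alpha^2=p^{2-2\gamma+o(1)} .$$

*(c) If $\gamma>3/2$, then $\max_i|\langle c_\alpha,b_i\rangle|\to0$. The empirical eigenvalue distribution of $\sqrt p\,V_\alpha$ converges to the semicircle law on $[-2,2]$.*

Thus, for $1<\gamma<3/2$, the consistent estimate of a weight is $\mu_\alpha$ rather than $\mu_\alpha\beta_\alpha^2$. Neither threshold can be raised by choosing the weights in advance, for example by spacing them evenly.

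**Theorem 2.2.** *The following hold uniformly over deterministic weights with $1\le|\nu_i|\le\Lambda$, and hence also for the weights of Theorem 2.1. If $\gamma>1$, then $\|T-T'\|\ge(1-o(1))\|T\|$. If $\gamma>3/2$, then $\max_i\langle c_\alpha,b_i\rangle^2\le\frac12+o(1)$.*

Here is a heuristic for the exponents. In the basis $B_i$, the flattening has diagonal entries $\nu_i$, spaced about $1/\ell$ apart, and off-diagonal entries of size $1/p$. Eigenmatrices therefore begin to mix at $\ell\approx p$. Second order perturbation theory predicts that each one then involves about $\ell^2/p^2$ patterns. These patterns behave like an orthonormal system while $\ell^2/p^2\ll p$.

### 2.1. Related work

The closest result is [WMS24, Theorem 3.4], a deterministic bound that covers every pattern and allows noise. In our model, the leading term of its explicit form [WMS24, Appendix B] is at least of order $\ell^3/p$. It is therefore informative only for $\ell=o(p^{1/3})$.

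Eigenmatrices of the fourth cumulant go back to Cardoso [Car90]. Repeated eigendecompositions of flattenings appear in [KR02, BW16], and are analyzed for one spike in noise in [MR14]. Algorithms such as those of [DLCC07, KP19] reach rank of order $p^2$ by searching the whole range of $M$ for rank one matrices. Our thresholds concern the top eigenvectors of individual eigenmatrices, and are not computational barriers.

The first threshold is analogous to the transition in the Rosenzweig–Porter model, a diagonal matrix plus a small Wigner matrix. Its partially delocalized phase was predicted in [KKCA15] and established in [vSW19, Ben20, CEH26]. A Wishart variant is studied by physics methods in [DCS+25]. The Wigner results do not cover $M$, whose entries are dependent. The local law of [MM26] allows dependent coordinates, but its proportional regime corresponds to $\ell$ of order $p^2$. We use no local law.

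We borrow four techniques: the leave-one-out approach to delocalization [ESY09], spectral averaging [SW86], fractional moments [AM93], and Gaussian integration by parts for a soft maximum, as used for spin glasses [Cha14].

## 3. The span of the patterns

In this section the weights are arbitrary, subject to $1\le|\nu_i|\le\Lambda$.

### 3.1. Norm bounds

Fix a small $\epsilon>0$ and put $K=\lceil p^\epsilon\rceil$. Constants $C$ depend at most on $\Lambda$. We write $a\lesssim b$ if $a\le K^Cb$ for large $p$, and $a\asymp b$ if also $b\lesssim a$. We take $\epsilon$ so small, in terms of $\gamma$, that the negative powers of $p$ determined by $\gamma$ dominate all the factors $K^C$ that occur. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-D})$ for every $D$.

Write $b_i=g_i/\|g_i\|$ with $g_i$ standard Gaussian, and put $\tilde B_i=B_i-I/p$. The matrix $\tilde B_i$ is centered, and its covariance is $\frac{2}{p(p+2)}$ times the identity on traceless matrices.

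By hypercontractivity [Jan97], a Gaussian polynomial $f$ of bounded degree satisfies $\|f\|\le p^\kappa(\mathbb E\|f\|^2)^{1/2}$ w.o.p., for each fixed $\kappa>0$. Hence a real or complex linear map $L$ on $\mathcal S$ that is independent of $b_i$ satisfies
$$\|L\tilde B_i\|\le K\|L\|/p\quad\text{w.o.p.}\tag{1}$$

**Lemma 3.1.** *Let $\tilde G$ be the Gram matrix of the $\tilde B_i$. The following event $\Omega$ has probability $1-o(1)$:*
$$\|\tilde G-I\|_{\rm op}\le\frac1{\log p},\qquad \Big\|\sum_{k\in S}B_k\Big\|_{\rm op}\le\Big(1+C\sqrt{|S|\log p/p}\Big)^2\ \text{ for all }S.\tag{2}$$

*Proof.* Consider independent unit vectors $u_1,\dots,u_\ell\in\mathbb R^N$ with $\ell\le N$ and $\mathbb Eu_ju_j^{\mathsf T}=I/N$. By [Ver12, Theorem 5.62], the expected operator distance from their Gram matrix to $I$ is at most
$$C\Big(\log\ell\cdot\mathbb E\max_j\sum_{k\ne j}\langle u_j,u_k\rangle^2\Big)^{1/2}.$$
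Take $u_j=\tilde B_j/\sqrt{1-1/p}$. Since $\tilde G_{jk}=\langle b_j,b_k\rangle^2-1/p$, the bound is at most $C(\ell\log^3p/p^2)^{1/2}$. Markov's inequality gives the first claim.

A Gaussian $p\times s$ matrix has operator norm above $\sqrt p+\sqrt s+\sqrt{6s\log p}$ with probability at most $p^{-3s}$. There are at most $p^{2s}$ sets of size $s$. Also $\min_k\|g_k\|\ge\sqrt p-C\sqrt{\log p}$ with probability $1-o(1)$. A union bound gives the second claim. ∎

We list some consequences of $\Omega$. Taking $|S|=2$ gives $\langle b_j,b_k\rangle^2\le C\log p/p$ for $j\neq k$. For $X=\sum_ky_kB_k$ we have
$$\|X\|^2=y^{\mathsf T}\tilde Gy+(\operatorname{tr}X)^2/p\ge\|y\|^2/2 .\tag{3}$$
Next, $\pm X\preceq\int_0^{\|y\|_\infty}\sum_{k:|y_k|>t}B_k\,dt$. So (2) and Minkowski's inequality give
$$\|X\|_{\rm op}\le\Big(\sqrt{\|y\|_\infty}+C\sqrt{\|y\|_1\log p/p}\Big)^2\le2\|y\|_\infty+\theta\|y\|,\tag{4}$$
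where $\theta=C\sqrt\ell\log p/p=p^{\gamma/2-1+o(1)}$.

The Gram matrix of the $B_i$ is $G=\tilde G+\mathbf 1\mathbf 1^{\mathsf T}/p$. The nonzero eigenvalues of $M$ are those of $G^{1/2}\operatorname{diag}(\nu)G^{1/2}$. Hence $M$ has rank $\ell$ and $\frac12\le|\mu_\alpha|\le\Lambda(2+\ell/p)$. Since $G$ has at most one eigenvalue above $2$, all but at most two of the $\mu_\alpha$ lie in
$$J=\{E\in\mathbb R:\tfrac12\le|E|\le2\Lambda\}.$$

Write $V_\alpha=\sum_iy_{\alpha i}B_i$. Comparing coefficients in $MV_\alpha=\mu_\alpha V_\alpha$ gives
$$\mu_\alpha y_{\alpha i}=\nu_i\langle B_i,V_\alpha\rangle .\tag{5}$$
Therefore $1=\|V_\alpha\|^2=\mu_\alpha\sum_iy_{\alpha i}^2/\nu_i$. With (3), this shows
$$1/(2\Lambda)\le\|y_\alpha\|^2\le2\quad\text{if }\mu_\alpha\in J.\tag{6}$$

### 3.2. Removing a few terms

Let $M^S$ be $M$ with the terms indexed by $S$ removed. Put $r=K^2/\ell$, and let $n^S(E)$ count the eigenvalues of $M^S$ in $[E-r,E+r]$. By interlacing, removing one term changes the number of eigenvalues in any interval by at most one.

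**Lemma 3.2.** *There is an event $\Omega^*\subseteq\Omega$ of probability $1-o(1)$ on which the following holds. Let $|S|\le3$, let $E\in J$ satisfy $n^S(E)>K$, and let $z\in\mathbb C$ satisfy $|z-E|\le r$. If a complex symmetric matrix $X$ and scalars $a,u_j$ satisfy*
$$(M^S-z)X=aI+\sum_{j\in S}u_jB_j,$$
*then $\|u\|\le4K^2(p/\ell)\|X\|$.*

*Proof.* Fix $S$ and a point $E_0\in r\mathbb Z$ within $r$ of $J$. Condition on the terms outside $S$. Suppose they satisfy (2), as they do on $\Omega$, and that $M^S$ has more than $K$ eigenvalues in $[E_0-2r,E_0+2r]$. Choose orthonormal traceless matrices $U_1,\dots,U_K$ in the span of the corresponding eigenmatrices. They are combinations of the $B_k$ with $k\notin S$. Let $P$ be the projection onto their span.

Let $U=\sum_a\xi_aU_a$ with $\xi$ standard Gaussian. By (3), each coefficient of $U$ in the basis $B_k$ is Gaussian with variance at most $2$. So (4) gives
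$$\Big\|\sum_aU_a^2\Big\|_{\rm op}\le\mathbb E\|U\|_{\rm op}^2\le C(\log p+\theta^2K)\le C\log p .$$

For $j\in S$, put $h_j=(g_j^{\mathsf T}U_ag_j)_{a\le K}$. These vectors are independent and centered, with covariance $2I$. Thus $\mathbb E\langle h_j,h_k\rangle^2=4K$ for $j\ne k$. Wick's formula gives
$$\operatorname{Var}\|h_j\|^2=8K+\sum_{a,b}\big(32\operatorname{tr}(U_a^2U_b^2)+16\operatorname{tr}(U_aU_bU_aU_b)\big)\le8K+48\Big\|\sum_aU_a^2\Big\|^2 .$$
This is at most $CK\log p$, because $\sum_aU_a^2$ has trace $K$. By hypercontractivity, the Gram matrix of the $h_j$ is $2K(I+o(1))$ w.o.p. Also $\|g_j\|^2=(1+o(1))p$ w.o.p. Hence, w.o.p.,
$$\Big\|P\sum_{j\in S}u_jB_j\Big\|\ge\|u\|/p\quad\text{for all }u\in\mathbb C^S.$$
A union bound makes this hold for all such pairs $(S,E_0)$.

Given $E$, choose $E_0$ within $r$ of it and apply $P$ to the equation for $X$. Since $PI=0$ and $\|P(M^S-z)\|_{\rm op}\le4r$, we get $\|u\|/p\le4r\|X\|$. ∎

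**Proposition 3.3.** *For most $\alpha$ we have $\mu_\alpha\in J$, $n^\emptyset(\mu_\alpha)\ge2K$, and $\|y_\alpha\|_\infty\le8K^2p/\ell$.*

*Proof.* Partition $J$ into at most $C/r$ intervals of length at most $r$. Those containing fewer than $2K$ eigenvalues contain at most $2CK/r=o(\ell)$ in total. For every other $\mu_\alpha\in J$ and every $i$, apply Lemma 3.2 to
$$(M^{\{i\}}-\mu_\alpha)V_\alpha=-\mu_\alpha y_{\alpha i}B_i .\tag{7}$$
This gives the bound on $y_{\alpha i}$. ∎

*Proof of Theorem 2.2.* Let $\gamma>1$. Proposition 3.3 and (4) give $\beta_\alpha\to0$, so $\sum_\alpha|\mu_\alpha|\beta_\alpha^2=o(\ell)$.

For a unit vector $c$, put $y_k=\langle b_k,c\rangle^2$. By (4),
$$\|y\|^2=c^{\mathsf T}\Big(\sum_ky_kB_k\Big)c\le3\|y\|.$$
Hence $|\langle T,c^{\otimes4}\rangle|\le\Lambda\|y\|^2\le9\Lambda$, and so $\langle T,T'\rangle=o(\ell)$. Since $\|T\|^2=\sum_\alpha\mu_\alpha^2\ge\ell/4$, we obtain
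$$\|T-T'\|\ge\langle T-T',T\rangle/\|T\|=(1-o(1))\|T\|.$$

Let $\gamma>3/2$. Splitting $b_i$ along $c_\alpha$ and its orthogonal complement gives
$$|\langle B_i,V_\alpha\rangle|\ge|\beta_\alpha|\big(2\langle c_\alpha,b_i\rangle^2-1\big).$$
The left side is $o(p^{-1/2})$ uniformly in $i$, by (5) and Proposition 3.3. Finally $|\beta_\alpha|\ge p^{-1/2}$, because $\|V_\alpha\|=1$. ∎

## 4. Averaging over the weights

From now on the weights are random, as in Theorem 2.1. Then $1/\nu_i$ also has a bounded density. Put
$$m=\ell(\ell+p)/p^2 .$$
We show that an eigenmatrix effectively involves at most about $1+m$ patterns.

### 4.1. The coefficients of an eigenmatrix

Let $R(z)=(M^{\{1\}}-z)^{-1}$. For real $E$ outside the spectrum of $M^{\{1\}}$, define $\phi(E)\in\mathbb R^\ell$ by
$$\phi_1=1,\qquad\phi_k=-\nu_k\langle B_k,R(E)B_1\rangle\quad(k\ge2).$$
This vector does not depend on $\nu_1$. For an event $\mathcal A$, let $\mathcal A_i$ be the same event with terms $1$ and $i$ of $T$ interchanged.

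**Lemma 4.1.** *Almost surely, $y_\alpha=y_{\alpha1}\phi(\mu_\alpha)$ whenever $y_{\alpha1}\ne0$. Let $\mathcal A(E)$ be a measurable family of events that do not depend on $\nu_1$. Then*
$$\mathbb E\sum_i\sum_{\alpha:\mu_\alpha\in J}y_{\alpha i}^2\,\mathbf 1_{\mathcal A_i(\mu_\alpha)}\le C\ell\int_J\mathbb P(\mathcal A(E))\,dE.\tag{8}$$
*If the integral is $o(1)$, then for most $\alpha$ there is an $i$ such that $y_{\alpha i}\ne0$ and $\mathcal A_i(\mu_\alpha)$ fails.*

*Proof.* Condition on everything except $\nu_1$, and suppose $y_{\alpha1}\neq0$. If $\mu_\alpha$ is an eigenvalue of $M^{\{1\}}$, then (7) makes $B_1$ orthogonal to its eigenspace. Then (5) gives $-1/\nu_1=\langle B_1,(M^{\{1\}}-\mu_\alpha)^\dagger B_1\rangle$, where $\dagger$ is the pseudoinverse. This happens for only finitely many values of $\nu_1$.

Otherwise $V_\alpha=-\mu_\alpha y_{\alpha1}R(\mu_\alpha)B_1$. So $\mu_\alpha$ is simple, and (5) gives the first claim. The rational function $\sigma(E)=\langle B_1,R(E)B_1\rangle$ increases between its poles and satisfies
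$$\sigma(\mu_\alpha)=-1/\nu_1,\qquad\mu_\alpha^2y_{\alpha1}^2=1/\sigma'(\mu_\alpha).$$
Let $\rho$ be the density of $-1/\nu_1$. Changing variables on each interval between poles gives
$$\mathbb E_{\nu_1}\sum_{\alpha:\mu_\alpha\in J}\mu_\alpha^2y_{\alpha1}^2\mathbf 1_{\mathcal A(\mu_\alpha)}=\int_J\rho(\sigma(E))\mathbf 1_{\mathcal A(E)}\,dE .$$
Since $\rho$ is bounded and the terms are exchangeable, (8) follows.

On $\Omega$, each $\mu_\alpha\in J$ for which the last claim fails contributes at least $1/(2\Lambda)$ to the sum in (8), by (6). This proves the last claim. ∎

**Proposition 4.2.** *For most $\alpha$,*
$$\|y_\alpha\|_1\le(1+Km)\|y_\alpha\|_\infty,\qquad\|y_\alpha\|_\infty^2\ge\frac1{2\Lambda(1+Km)}.\tag{9}$$

*Proof.* The Sherman–Morrison formula gives
$$\phi_k=-\frac{a_k}{\nu_k^{-1}+\sigma_k},\tag{10}$$
where $a_k=\langle B_k,(M^{\{1,k\}}-E)^{-1}B_1\rangle$ and $\sigma_k=\langle B_k,(M^{\{1,k\}}-E)^{-1}B_k\rangle$ do not depend on $\nu_k$.

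As a function of $E$, $a_k$ is the Stieltjes transform of a signed atomic measure. Let $P$ project onto the range of $M^{\{1,k\}}$. The total variation of the measure is at most
$$v=2\|PB_k\|\|PB_1\|+\langle B_k,B_1\rangle .$$
We have $\mathbb E\|PB_1\|^2\le(2\ell+p)/p^2$ and $\mathbb E\langle B_k,B_1\rangle=1/p$, so $\mathbb Ev\le4m/\ell$.

Boole's identity says that the Stieltjes transform of a positive atomic measure of mass $v$ exceeds $t$ in modulus on a set of length $2v/t$. Apply it to the positive and negative parts of our measure. This gives $\int_J\mathbb P(|a_k|>t)\,dE\le Cm/(\ell t)$. Since $J$ is bounded,
$$\int_J\mathbb E|a_k|^s\,dE\le C_s(m/\ell)^s\qquad(0<s<1).\tag{11}$$

By (10) and the bounded density of $1/\nu_k$, we have $\mathbb E_{\nu_k}|\phi_k|^s\le C_s|a_k|^s$. Markov's inequality and the subadditivity of $t\mapsto t^s$ now give
$$\int_J\mathbb P\Big(\sum_{k\ge2}|\phi_k|>Km\Big)dE\le C_s\ell^{1-s}K^{-s}.$$
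This is $o(1)$ for $s$ close enough to $1$. Lemma 4.1 gives the first inequality in (9). The second follows from (6) and $\|y\|^2\le\|y\|_1\|y\|_\infty$. ∎

Henceforth $i(\alpha)$ is an index that maximizes $|y_{\alpha i}|$.

### 4.2. Rank below $p$

*Proof of Theorem 2.1(a).* Here $Km\to0$, so (9) shows that $V_\alpha$ is within $o(1)$ of $\pm B_{i(\alpha)}$ in Frobenius norm. Hence $\beta_\alpha^2\to1$ and $\langle c_\alpha,b_{i(\alpha)}\rangle^2\to1$. Two orthogonal eigenmatrices cannot both be close to $\pm B_i$, which gives the number of distinct indices.

Let $\mathbf V,\mathbf C:\mathbb R^\ell\to\mathcal S$ have columns $V_\alpha$ and $\beta_\alpha c_\alpha c_\alpha^{\mathsf T}$, and let $D=\operatorname{diag}(\mu)$. Then
$$\|T-T'\|=\|\mathbf VD\mathbf V^{\mathsf T}-\mathbf CD\mathbf C^{\mathsf T}\|\le3\Lambda(1+\|\mathbf C\|_{\rm op})\|\mathbf V-\mathbf C\|,$$
and $\|\mathbf V-\mathbf C\|^2=\sum_\alpha(1-\beta_\alpha^2)=o(\ell)$.

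It remains to bound $\|\mathbf C\|_{\rm op}$. By (3), the matrix $(y_{\alpha k})$ has operator norm at most $\sqrt2$. So for $W\in\mathcal S$,
$$\|\mathbf C^{\mathsf T}W\|^2\le\sum_\alpha\beta_\alpha^2\|Wc_\alpha\|^2\le\sum_\alpha\|WV_\alpha\|^2\le2\sum_k\|WB_k\|^2\le C\|W\|^2,$$
where the last step uses (2). Thus $\|T-T'\|^2=o(\ell)$, while $\|T\|^2\ge\ell/4$. ∎

## 5. Recovery up to rank $p^{3/2}$

Define $\operatorname{gap}(y)$ to be one minus the ratio of the second largest $|y_k|$ to the largest.

**Proposition 5.1.** *If $1\le\gamma<2$, then $\operatorname{gap}(y_\alpha)\ge K^{-C}$ for most $\alpha$.*

### 5.1. From a gap to a pattern

*Proof of Theorem 2.1(b), assuming Proposition 5.1.* Let $\delta=K^{-C}$ be the bound on the gap. Put $\tau^2=(1+Km)\log p/p$, so that $\tau\asymp p^{\gamma-3/2}$. Let $i=i(\alpha)$ and $X=V_\alpha/y_{\alpha i}$.

The coefficients of $X-\delta B_i$ have modulus at most $1-\delta$. So (4) and (9) give
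$$\|X-\delta B_i\|_{\rm op}\le1-\delta+C\tau .$$
By (9) and the bound on the $\langle b_i,b_k\rangle^2$, we also have $\langle B_i,X\rangle=1+O(\tau^2)$. Therefore
$$1-C\tau^2\le\|X\|_{\rm op}=|c_\alpha^{\mathsf T}Xc_\alpha|\le\delta\langle c_\alpha,b_i\rangle^2+1-\delta+C\tau .$$
It follows that $1-\langle c_\alpha,b_i\rangle^2\le C\tau/\delta\lesssim p^{\gamma-3/2}$, and that $|\beta_\alpha|=(1+O(\tau))\|y_\alpha\|_\infty$.

Propositions 3.3 and 4.2 now give $\beta_\alpha^2\asymp p^{2-2\gamma}$. Equation (5) gives $\mu_\alpha=\nu_i\langle B_i,X\rangle=\nu_i+O(\tau^2)$. The theorem follows because $\epsilon$ can be arbitrarily small. ∎

### 5.2. The gap

We prove Proposition 5.1 using two lemmas. The first says that well separated quadratic forms are unlikely to tie for the maximum.

**Lemma 5.2.** *Let $Q_1,\dots,Q_n\in\mathcal S$ have norm at most $A$, where $n\ge2$. Let $g$ be standard Gaussian and let $t,d>0$. Consider the event that the two largest of the $g^{\mathsf T}Q_jg$ differ by at most $t$, while $\|(Q_j-Q_k)g\|\ge d$ for all $j\ne k$. Its probability is at most $CtA\log n/d^2$.*

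*Proof.* Put $f_j=g^{\mathsf T}Q_jg$, $F=\log\sum_je^{f_j/t}$ and $\pi_j=e^{f_j/t-F}$. Then
$$\Delta F-g\cdot\nabla F=\frac2{t^2}\sum_{j,k}\pi_j\pi_k\|(Q_j-Q_k)g\|^2-\frac2t\sum_j\pi_j(f_j-\operatorname{tr}Q_j).$$
The left side has mean zero, by Gaussian integration by parts. Each $f_j-\operatorname{tr}Q_j$ has subexponential norm at most $CA$. Hence
$$\mathbb E\sum_{j,k}\pi_j\pi_k\|(Q_j-Q_k)g\|^2\le t\,\mathbb E\max_j(f_j-\operatorname{tr}Q_j)\le CtA\log n .$$
On the stated event, every $\pi_j$ is at most $1/(1+e^{-1})<3/4$. The sum on the left is then at least $d^2/4$. ∎

The second lemma provides the separation. Let $(\lambda_j,W_j)$ be the eigenpairs of $M^{\{1\}}$ with $\lambda_j\ne0$, where the $W_j$ are orthonormal. Call $E\in J$ *regular* if
$$\sum_j\frac{1/\ell+(\operatorname{tr}W_j)^2/p}{|\lambda_j-E|}\le K.\tag{12}$$
The numerators sum to at most $2$, by Bessel's inequality. Delete from $J$ the points within $\ell^{-2}$ of some $\lambda_j$. Over the rest of $J$, the left side of (12) has integral at most $C\log p$. So the irregular points have total length at most $2/\ell+C\log p/K=o(1)$.

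**Lemma 5.3.** *Let $\gamma>1$, fix $E\in J$, and put $Q_k=-\nu_kR(E)B_k$. The following implication holds w.o.p., uniformly in $E$. If $\Omega^*$ holds, $E$ is regular and $n^{\{1\}}(E)\ge K+3$, then for all distinct $k,l\ge2$,*
$$\begin{aligned}|\operatorname{tr}Q_k|&\lesssim p\sqrt{p/\ell},&\qquad\|Q_k\|_{\rm op}&\lesssim(p/\ell+\theta)\|Q_k\|,\\ \|Q_k\|&\lesssim p,&\qquad\|Q_k\|&\lesssim\|Q_k\pm Q_l\|.\end{aligned}\tag{13}$$

*Proof.* Let $S=\{1,k,l\}$ and $z=E+\mathrm i/\ell$. Lemma 3.2 applies to $S$ at both $E$ and $z$. By regularity, $E$ is at distance at least $1/(K\ell)$ from the spectrum of $M^{\{1\}}$. Combining this with (12) gives, for $\zeta\in\{E,z\}$,
$$\|R(\zeta)\|\lesssim\ell,\qquad\|R(\zeta)I\|\lesssim\sqrt{\ell p},\qquad|\langle I,R(\zeta)I\rangle|\lesssim p.\tag{14}$$
Here the kernel of $M^{\{1\}}$ contributes at most $2p$, $2\sqrt p$ and $2p$, respectively.

*Step 1: the first two bounds.* For $j\in\{k,l\}$ put $u_j=\nu_j\langle B_j,R(\zeta)I\rangle$. Then
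$$(M^S-\zeta)R(\zeta)I=I-u_kB_k-u_lB_l .\tag{15}$$
Lemma 3.2 and (14) give $|u_j|\lesssim p\sqrt{p/\ell}$. For $\zeta=E$ we have $u_k=-\operatorname{tr}Q_k$, which proves the first bound.

The span of $B_2,\dots,B_\ell$ is invariant under $R(E)$, so $Q_k=\sum_{j\ge2}q_jB_j$ for some vector $q$. The matrix $(M^S-E)Q_k$ is a combination of $B_k$ and $B_l$. Comparing coefficients shows that it equals $-E(q_kB_k+q_lB_l)$. Lemma 3.2, applied for every $l$, gives $\|q\|_\infty\lesssim(p/\ell)\|Q_k\|$. The second bound follows from (3) and (4).

*Step 2: the resolvent without the terms in $S$.* Put $R'=(M^S-z)^{-1}$. The difference $R'-R(z)$ has rank at most two and operator norm at most $2\ell$. Hence $\|R'\|\lesssim\ell$. Since $R'$ is independent of $b_k$ and $b_l$, (1) gives, for $j\in\{k,l\}$,
$$\|R'\tilde B_j\|\lesssim\ell/p,\qquad|\langle\tilde B_k,R'\tilde B_l\rangle|\lesssim\ell/p^2,\qquad|\langle\tilde B_j,R'I\rangle|\lesssim\|R'I\|/p .$$
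Equation (15) at $\zeta=z$ says that
$$R(z)I=\Big(1-\frac{u_k+u_l}p\Big)R'I-u_kR'\tilde B_k-u_lR'\tilde B_l .$$
Here $|u_k|+|u_l|\le p/2$, because $\gamma>1$. Taking norms gives $\|R'I\|\lesssim\ell$. Pairing with $I$ then gives $|\langle I,R'I\rangle|\lesssim\ell$. Substituting $B_j=\tilde B_j+I/p$, we conclude that
$$\|R'B_j\|\lesssim\ell/p,\qquad|\langle B_k,R'B_l\rangle|\lesssim\ell/p^2.\tag{16}$$

*Step 3: the last two bounds.* Let $\mathbf B$ have columns $B_k,B_l$. By (16), and by Lemma 3.2 applied to $X=R'\mathbf Bv$,
$$\|R'\mathbf Bv\|\asymp(\ell/p)\|v\|\qquad(v\in\mathbb C^2).$$
Let $D=\operatorname{diag}(\nu_k,\nu_l)$ and $H=D^{-1}+\mathbf B^{\mathsf T}R'\mathbf B$. We have $\operatorname{Im}(v^*Hv)=\|R'\mathbf Bv\|^2/\ell$, and hence $\|H^{-1}\|_{\rm op}\lesssim p^2/\ell$.

The resolvent identity gives $R(z)\mathbf BD=R'\mathbf BH^{-1}$. Also $\|R(E)X\|\asymp\|R(z)X\|$ for all $X$, by the bound on the distance from $E$ to the spectrum. Therefore
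$$\|v_1Q_k+v_2Q_l\|\asymp(\ell/p)\|H^{-1}v\|.$$
In particular $\|Q_k\|\lesssim p$.

Let $\Sigma=\operatorname{diag}(1,-1)$. By (16), $\|\Sigma H-H\Sigma\|_{\rm op}=2|H_{12}|\lesssim\ell/p^2$. The identity
$$H^{-1}\Sigma=\Sigma H^{-1}+H^{-1}(\Sigma H-H\Sigma)H^{-1}$$
then gives $\|H^{-1}\Sigma v\|\lesssim\|H^{-1}v\|$. Taking $v=(1,\pm1)$ shows that $\|Q_k+Q_l\|\asymp\|Q_k-Q_l\|$. These two norms sum to at least $2\|Q_k\|$, which proves the last bound. ∎

*Proof of Proposition 5.1.* Suppose first that $\gamma>1$, and let $\delta<1/2$. Let $\mathcal A(E)$ be the event that $n^{\{1\}}(E)\ge K+3$ and $\operatorname{gap}(\phi(E))<\delta$. By Lemma 4.1, Proposition 3.3 and interlacing, it suffices to show that $\int_J\mathbb P(\mathcal A(E))\,dE=o(1)$ for some $\delta=K^{-C}$.

By Lemma 5.3 and the bound on the irregular points, the part of this integral on which (13) fails is $o(1)$. The bounds (13) involve only terms $2,\dots,\ell$. Condition on these terms, assume (13), and put $g=g_1$. Then
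$$\|g\|^2\phi_1=g^{\mathsf T}Ig,\qquad\|g\|^2\phi_k=g^{\mathsf T}Q_kg .$$
We have $|g^{\mathsf T}Q_kg|\le|\operatorname{tr}Q_k|+K\|Q_k\|$ w.o.p. Thus $\|g\|^2\|\phi\|_\infty\lesssim p$, and $|\phi_k|\le1/2$ whenever $\|Q_k\|\le p/K^2$.

Let $\mathcal Q$ consist of $I$ and the matrices $\pm Q_k$ with $\|Q_k\|>p/K^2$. By (13), the difference $W$ of any two distinct members satisfies
$$p\lesssim\|W\|,\qquad\|W\|_{\rm op}\lesssim1+(p/\ell+\theta)p .$$
In particular $\|W\|_{\rm op}\le\|W\|/K$. Gaussian concentration gives $\|Wg\|\ge\|W\|/2$ w.o.p.

Suppose $\operatorname{gap}(\phi)<\delta$. Since $\phi_1=1$, the two largest $|\phi_k|$ both exceed $1/2$. Outside the negligible events above, the two largest values of $g^{\mathsf T}Qg$ on $\mathcal Q$ then differ by at most $t=\delta K^Cp$. Apply Lemma 5.2 with $A\lesssim p\lesssim d$. The probability is at most $K^C\delta+o(1)$, where $C$ does not depend on $\delta$. Taking $\delta=K^{-C-1}$ finishes this case.

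Now suppose $\gamma=1$, so that $m\le K$. Put $\delta=K^{-6}$. Let $\mathcal A(E)$ be the event that $1-\delta\le|\phi_k(E)|\le1$ for some $k\ge2$. By (10), the probability over $\nu_k$ that a given $k$ qualifies is at most $\min(1,C\delta|a_k|)\le C(\delta|a_k|)^s$. So (11) gives
$$\int_J\mathbb P(\mathcal A(E))\,dE\le C_s\ell^{1-s}K^{-5s}\le K^{-4}$$
for $s$ close enough to $1$.

Consider an $\alpha$ with $\mu_\alpha\in J$ that satisfies (9) and has $\operatorname{gap}(y_\alpha)<\delta$. Through the index $i(\alpha)$, it contributes at least $1/(CK^2)$ to the sum in (8). The expected number of such $\alpha$ is therefore at most $C\ell/K^2=o(\ell)$. ∎

## 6. Failure beyond rank $p^{3/2}$

In this section $\gamma>3/2$. By Proposition 3.3, most $\alpha$ satisfy
$$\|y_\alpha\|_\infty\le8K^2p/\ell\le1/(K^2\sqrt p).\tag{17}$$
We show that $V_\alpha$ has only $o(p)$ eigenvalues near the top of its spectrum. We then show that, for every $i$, it is close to a member of a small family chosen independently of $b_i$.

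We use concentration on products of unit spheres in $\mathbb R^p$ [Led01]. A $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-(p-2)t^2/2}$.

**Lemma 6.1.** *Let $y$ be a unit vector with $\|y\|_\infty\le1/(K\sqrt p)$, which may depend on the patterns. The empirical eigenvalue distribution of $X(y)=\sqrt p\sum_ky_k\tilde B_k$ converges to the semicircle law.*

*Proof.* Fix $\zeta\in\mathbb C\setminus\mathbb R$ and put $F(y)=p^{-1}\operatorname{tr}(X(y)-\zeta)^{-1}$. It suffices to show that $F(y)$ converges to the Stieltjes transform of the semicircle law, uniformly over admissible $y$.

First fix $y$. Following Lindeberg, replace the $\tilde B_k$ one at a time by Gaussian matrices with the same mean and covariance. In the resolvent expansion, the terms of order at most two have equal expectations. The remainder for an increment $Z$ is at most $C_\zeta\|Z\|^3/p$. So $\mathbb EF(y)$ changes by at most
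$$C_\zeta\sqrt p\sum_k|y_k|^3\le C_\zeta/K .$$
The resulting matrix is the traceless part of a GOE matrix with off-diagonal variance $1/(p+2)$. Wigner's theorem gives the required limit of $\mathbb EF(y)$.

Changing $X$ by a matrix of nuclear norm $t$ changes $F$ by at most $C_\zeta t/p$. Hence $F$ is $C_\zeta p^{-1/2}$-Lipschitz in $(b_1,\dots,b_\ell)$, and
$$\mathbb P(|F(y)-\mathbb EF(y)|>t)\le4e^{-p^2t^2/C_\zeta}.$$
It is also $C_\zeta\sqrt p$-Lipschitz in $y$. The admissible vectors have a $p^{-1}$-net of size at most $(3p)^\ell=e^{o(p^2)}$. A union bound over the net completes the proof. ∎

**Lemma 6.2.** *For each $i$ there is a set $\mathcal N_i\subset\mathcal S$, determined by the terms other than the $i$-th, with $|\mathcal N_i|\le\exp(Cp\log p/K)$ and the following property. For most $\alpha$ and all $i$ simultaneously, some $U\in\mathcal N_i$ satisfies $\|V_\alpha-U\|_{\rm op}\le4/(K\sqrt p)$.*

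*Proof.* Let $(\lambda_j,W_j)$ now be the eigenpairs of $M^{\{i\}}$ with $\lambda_j\neq0$, in increasing order. Consider the subspaces spanned by at most $2p/K$ consecutive $W_j$ together with at most $p/K$ of the $B_k$, $k\ne i$. In each, take a $p^{-1}$-net of the ball of radius $2$. Their union $\mathcal N_i$ has the stated size.

Apply Lemma 4.1 to the event that $E$ is irregular. For most $\alpha$, the point $\mu=\mu_\alpha$ is regular for some $M^{\{k\}}$. By (12), that operator has at most $K\ell t$ nonzero eigenvalues within $t$ of $\mu$. By interlacing, every $M^{\{i\}}$ has at most $2K\ell t$ of them, for all $t\ge1/\ell$.

Put $w=p/(K^2\ell)$. Let $P$ project onto the span of the $W_j$ with $|\lambda_j-\mu|\le w$. The counting bound gives
$$\operatorname{rank}P\le2p/K,\qquad\sum_{|\lambda_j-\mu|>w}(\lambda_j-\mu)^{-2}\le4K\ell/w .$$

By (1), $|\langle W_j,B_i\rangle|\le(K+|\operatorname{tr}W_j|)/p$ for all $i,j$ w.o.p. Equation (7) gives $(\lambda_j-\mu)\langle W_j,V_\alpha\rangle=-\mu y_{\alpha i}\langle W_j,B_i\rangle$. It also shows that the component of $V_\alpha$ in the kernel of $M^{\{i\}}$ has norm at most $|y_{\alpha i}|$. Using $\sum_j(\operatorname{tr}W_j)^2\le p$ and (17), we get
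$$\|V_\alpha-PV_\alpha\|^2\le y_{\alpha i}^2+\frac{Cy_{\alpha i}^2}{p^2}\Big(\frac{K^3\ell}w+\frac p{w^2}\Big)\lesssim\frac1p .$$

Write $V_\alpha-PV_\alpha=\sum_ky'_kB_k$ and let $S=\{k:|y'_k|>1/(K\sqrt p)\}$. By (3), $\|y'\|\lesssim p^{-1/2}$, so $|S|\le K^C\le p/K$. Moreover $i\notin S$, by (17) and the equality $y'_i=y_{\alpha i}$.

The matrix $U'=PV_\alpha+\sum_{k\in S}y'_kB_k$ thus lies in one of our subspaces. By (4),
$$\|V_\alpha-U'\|_{\rm op}\le\frac2{K\sqrt p}+\theta\|y'\|\le\frac3{K\sqrt p}.$$
In particular $\|U'\|\le2$. Take $U$ to be a net point within $p^{-1}$ of $U'$. ∎

*Proof of Theorem 2.1(c).* Since $\sum_\alpha(\operatorname{tr}V_\alpha)^2\le p=o(\ell)$, most $\alpha$ have $|\operatorname{tr}V_\alpha|\le1$. Then $\|y_\alpha\|\to1$, by (2) and (3). Also $\sqrt p\,V_\alpha=X(y_\alpha)+p^{-1/2}(\operatorname{tr}V_\alpha)I$. The semicircle law follows from (17) and Lemma 6.1 applied to $y_\alpha/\|y_\alpha\|$.

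Put $d=(Kp)^{-1/2}$ and $\eta=4/(K\sqrt p)$. For $U\in\mathcal N_i$, let $\Pi_U$ project onto the eigenvectors of $U$ whose eigenvalues have modulus at least $\|U\|_{\rm op}-d$. The set $\mathcal N_i$ is independent of $b_i$, and $p\log p/K=o(p/\sqrt K)$. So concentration and a union bound give, with probability $1-o(1)$,
$$\|\Pi_Ub_i\|\le\sqrt{\operatorname{rank}(\Pi_U)/p}+K^{-1/4}\quad\text{for all }i\text{ and all }U\in\mathcal N_i .$$

Given $i$, take $U$ from Lemma 6.2. Then $\|(U-\beta_\alpha)c_\alpha\|\le\eta$ and $|\beta_\alpha|\ge\|U\|_{\rm op}-\eta$. Hence
$$\|(I-\Pi_U)c_\alpha\|\le\eta/(d-\eta)=o(1).$$

By Weyl's inequality, the rank of $\Pi_U$ is at most the number of eigenvalues of $V_\alpha$ of modulus at least $|\beta_\alpha|-d-2\eta$. After scaling by $\sqrt p$, these lie in two intervals of length $o(1)$. Convergence to the semicircle law is uniform over intervals, because its distribution function is continuous. So there are $o(p)$ such eigenvalues.

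None of these bounds depends on $i$. Therefore
$$|\langle c_\alpha,b_i\rangle|\le\|\Pi_Ub_i\|+\|(I-\Pi_U)c_\alpha\|=o(1)$$
uniformly in $i$. ∎

## 7. Summary

On random tensors, HTD approximates its input up to rank $p$ and returns true patterns up to rank $p^{3/2}$. Both exponents are sharp. Between them, a large reconstruction error does not mean that the patterns are wrong, and the eigenvalues of the flattening estimate their weights.

Two questions remain. The first is how many distinct patterns appear in the intermediate range, where different eigenmatrices may select the same one. The identity $\sum_\alpha\langle B_i,V_\alpha\rangle^2=1$, together with (5) and (9), shows that at least $p^{2-\gamma-o(1)}$ appear. We have not determined the true number. The second is the effect of sampling. Our results concern the exact tensor, and it would be useful to know how many samples cICA needs for the intermediate range to persist.

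## References

[AM93] M. Aizenman and S. Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. *Comm. Math. Phys.* 157, 1993.

[Ben20] L. Benigni. Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble. *Ann. Inst. Henri Poincaré Probab. Stat.* 56, 2020.

[BW16] K. Batselier and N. Wong. Symmetric tensor decomposition by an iterative eigendecomposition algorithm. *J. Comput. Appl. Math.* 308, 2016.

[Car90] J.-F. Cardoso. Eigen-structure of the fourth-order cumulant tensor with application to the blind source separation problem. *ICASSP*, 1990.

[CEH26] G. Cipolloni, L. Erdős and J. Henheik. On a Rosenzweig–Porter-type model. arXiv:2607.02446.

[Cha14] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[DCS+25] V. Delapalme, L. F. Cugliandolo, G. Schehr, M. Tarzia and D. Venturelli. The Wishart–Rosenzweig–Porter random matrix ensemble. arXiv:2510.15764.

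[DLCC07] L. De Lathauwer, J. Castaing and J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Process.* 55, 2007.

[ESY09] L. Erdős, B. Schlein and H.-T. Yau. Local semicircle law and complete delocalization for Wigner random matrices. *Comm. Math. Phys.* 287, 2009.

[Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[KKCA15] V. E. Kravtsov, I. M. Khaymovich, E. Cuevas and M. Amini. A random matrix model with localization and ergodic transitions. *New J. Phys.* 17, 2015.

[KP19] J. Kileel and J. M. Pereira. Subspace power method for symmetric tensor decomposition and generalized PCA. arXiv:1912.04007.

[KR02] E. Kofidis and P. A. Regalia. On the best rank-1 approximation of higher-order supersymmetric tensors. *SIAM J. Matrix Anal. Appl.* 23, 2002.

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

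[MM26] R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

[MR14] A. Montanari and E. Richard. A statistical model for tensor PCA. arXiv:1411.1076.

[SW86] B. Simon and T. Wolff. Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. *Comm. Pure Appl. Math.* 39, 1986.

[Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[vSW19] P. von Soosten and S. Warzel. Non-ergodic delocalization in the Rosenzweig–Porter model. *Lett. Math. Phys.* 109, 2019.

[WMS24] K. Wang, A. Maraj and A. Seigal. Contrastive independent component analysis. arXiv:2407.02357.
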